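# SHARP CONVERGENCE RATES OF AN ACTIVE SET ALGORITHM FOR QUADRATIC PROGRAMS WITH SEPARABLE CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kučera's active set algorithm minimizes a quadratic function with positive definite Hessian $A$ over a product of convex sets. Its known convergence factor is $1-\alpha\lambda_1/(2+2\widehat\Gamma^2)$. Here $\alpha\le\|A\|^{-1}$ is the steplength, $\lambda_1$ is the smallest eigenvalue of $A$, $\Gamma$ is the releasing parameter, and $\widehat\Gamma=\max\{\Gamma,\Gamma^{-1}\}$. We obtain sharp estimates under the assumption $\alpha\lambda_1\le1/2$, which is automatic when the condition number $\kappa$ is at least 4. For $\alpha\le\|A\|^{-1}$ we prove the R-linear factor $1-2\alpha\lambda_1/(1+\widehat\Gamma^2)$, and we show that the constant 2 cannot be increased for any $\Gamma$. For $\Gamma=1$ and $\alpha\le4/(3\|A\|+\lambda_1)$, the worst-case R-linear factor is exactly $1-\alpha\lambda_1$. The best guarantee thus improves from $1-1/(4\kappa)$ to $1-4/(3\kappa+1)$. We also find the exact worst-case factor of a single step for all $\Gamma>0$ and $\alpha<2\|A\|^{-1}$.

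**Key words.** quadratic programming, separable constraints, proportioning, conjugate gradients, worst-case convergence rate

**AMS subject classifications.** 65K05, 90C20, 90C25

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\Omega}f(x),\qquad f(x)=\tfrac12x^\top Ax-x^\top b,\qquad \Omega=\Omega_1\times\dots\times\Omega_m, \tag{1.1}$$

with a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$ and nonempty closed convex sets $\Omega_i\subseteq\mathbb R^{n_i}$. In dual formulations of contact problems, half-lines $\Omega_i$ come from nonpenetration, while discs and ellipses come from friction. We write $x^*$ for the solution, $\lambda_1$ for the smallest eigenvalue of $A$, and $\kappa=\|A\|/\lambda_1$.

Active set methods that explore faces by conjugate gradients go back to Polyak [15]. Friedlander and Martínez [9] and Dostál [3] introduced adaptive tests for leaving a face. Dostál and Schöberl [7] combined such a test, governed by a parameter $\Gamma>0$, with projected steps of a fixed length $\alpha$. They proved a linear rate for the resulting algorithm for simple bounds, known as MPRGP. Kučera [13] extended the method to separable convex constraints. His main result [13, Theorem 5.1] states that, for $\alpha\le\|A\|^{-1}$,

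$$f(x^{k+1})-f(x^*)\le\Big(1-\frac{\alpha\lambda_1}{2+2\widehat\Gamma^2}\Big)\big(f(x^k)-f(x^*)\big),\qquad\widehat\Gamma=\max\{\Gamma,\Gamma^{-1}\}. \tag{1.2}$$

The best value of this factor is $1-1/(4\kappa)$.

Later work added equality constraints [6], steplengths up to $2\|A\|^{-1}$ [1, 4, 5], and a related algorithm based on full gradient projections [5]. The estimates for longer steps involve $\min\{\alpha,2\|A\|^{-1}-\alpha\}$, so they show no gain from $\alpha>\|A\|^{-1}$. We know of no factor smaller than $1-1/(4\kappa)$ for the algorithms of [7, 13], and Kučera remarks that his rate may be pessimistic [13, section 8].

Exact rates are known for some other methods. Gradient projection has the factor $(1-\alpha\lambda_1)^2$ when $\alpha\le2/(\|A\|+\lambda_1)$ [16]. Momentum methods have factors $1-\Theta(\kappa^{-1/2})$ [14], and an exactly optimal one for general smooth strongly convex objectives is given in [18]. These analyses do not cover steps that move only the free or only the active variables.

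We determine how fast Kučera's algorithm converges, without modifying it. Call $\eta$ an *R-linear factor* if $f(x^k)-f(x^*)\le C\eta^k(f(x^0)-f(x^*))$ with $C$ independent of $k$. Assume $\alpha\lambda_1\le1/2$, which holds for all $\alpha<2\|A\|^{-1}$ if $\kappa\ge4$. Our results are the following.

- For $\alpha\le\|A\|^{-1}$ and every $\Gamma$, the number $1-2\alpha\lambda_1/(1+\widehat\Gamma^2)$ is an R-linear factor (Theorem 5.1). Its distance from 1 is four times that in (1.2). The constant 2 cannot be increased for any $\Gamma$ (Proposition 7.2).
- For $\Gamma=1$ and $\alpha\le4/(3\|A\|+\lambda_1)$, the worst-case R-linear factor is exactly $1-\alpha\lambda_1$ (Theorem 5.2 and Proposition 7.1). At the end of this range it equals $1-4/(3\kappa+1)$, so steps longer than $\|A\|^{-1}$ improve the worst case.
- For $\alpha<2\|A\|^{-1}$ and every $\Gamma$, the smallest constant that can stand in the one-step inequality (1.2) is given by a quadratic equation (Theorem 5.3 and Proposition 7.3). For $\Gamma=1$ and $\alpha=\|A\|^{-1}$ it is $1-\frac23\kappa^{-1}+O(\kappa^{-2})$.

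The upper bounds also hold for MPRGP in the form described in section 3. If $\alpha\lambda_1>1/2$, they hold with $1/2$ in place of $\alpha\lambda_1$.

The third result shows that the first two cannot be obtained by iterating an inequality of the form (1.2). We therefore link consecutive steps. A constraint can change its status only when its variables move. Hence the set of indices used by a step is either contained in the previous set or contains its complement. We combine this fact with a decrease estimate that involves the projected gradient at both ends of a step.

Estimates with two end terms are known for gradient and proximal gradient methods [16, 17]. The idea of treating exact searches and fixed steps by one certificate comes from [2, 8]. Our one-step estimate is a reduction to the inexact gradient method, for which see [2, 12].

Sections 2 and 3 fix the notation and recall the algorithm. Section 4 contains the lemmas and section 5 the upper bounds. Section 6 treats the feasible half-step used in implementations. The lower bounds are proved in section 7.

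## 2. Preliminaries and notation

Let $\mathcal M=\{1,\dots,m\}$, and let $\boldsymbol x_i\in\mathbb R^{n_i}$ be the $i$th segment of $x$. For $\mathcal J\subseteq\mathcal M$, the vector $x_{\mathcal J}\in\mathbb R^n$ is obtained from $x$ by setting the segments outside $\mathcal J$ to zero. We put

$$g(x)=Ax-b,\qquad E(x)=2\big(f(x)-f(x^*)\big).$$

Since $g(x^*)^\top(x-x^*)\ge0$ on $\Omega$, we have

$$\|x-x^*\|_A^2=E(x)-2g(x^*)^\top(x-x^*)\le E(x)\qquad\forall x\in\Omega. \tag{2.1}$$

The *free set* and the *active set* at $x\in\Omega$ are

$$\mathcal F(x)=\{i:\boldsymbol x_i\in\operatorname{int}\Omega_i\},\qquad\mathcal A(x)=\mathcal M\setminus\mathcal F(x).$$

In [13], each $\Omega_i$ is described by one continuously differentiable convex inequality that is strict in the interior. Our upper bounds do not need this assumption, and all our examples satisfy it.

Let $P_\Omega$ be the Euclidean projection onto $\Omega$, which acts segment by segment. For a fixed $\alpha>0$, the *projected gradient* at $x\in\Omega$ is

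$$\widetilde g(x)=\alpha^{-1}\big(x-P_\Omega(x-\alpha g(x))\big).$$

We measure the violation of optimality on $\mathcal J$ by

$$\pi_{\mathcal J}(x)=\widetilde g_{\mathcal J}(x)^\top g(x),\qquad\pi(x)=\pi_{\mathcal M}(x).$$

The *free gradient* is $\varphi(x)=g_{\mathcal F(x)}(x)$. The estimates will be expressed through

$$\mu=\min\{\alpha\lambda_1,\tfrac12\},\qquad L=\alpha\|A\|,\qquad\rho=1-\mu,\qquad\omega=\frac1{1+\widehat\Gamma^2}\le\frac12. \tag{2.2}$$

## 3. Algorithm

A point $x\in\Omega$ is *strictly proportional* if

$$\pi_{\mathcal A(x)}(x)\le\Gamma^2\pi_{\mathcal F(x)}(x). \tag{3.1}$$

This is the releasing criterion of [13]. Define the *selected set* $\mathcal S(x)$ to be $\mathcal F(x)$ if (3.1) holds and $\mathcal A(x)$ otherwise. Let $\mathcal C(x)=\mathcal M\setminus\mathcal S(x)$. The *fixed step* from $x$ leads to

$$x^+=x-\alpha\widetilde g_{\mathcal S(x)}(x)\in\Omega. \tag{3.2}$$

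It is called an *expansion step* if (3.1) holds and a *proportioning step* otherwise.

The *conjugate gradient step* from $x^k$ leads to $x^k-\alpha_{cg}p^k$, where $\alpha_{cg}=g(x^k)^\top p^k/(p^k)^\top Ap^k$. At the start and after each fixed step, $p^k=\varphi(x^k)$. Otherwise

$$p^k=\varphi(x^k)-\frac{\varphi(x^k)^\top Ap^{k-1}}{(p^{k-1})^\top Ap^{k-1}}\,p^{k-1}.$$

Consecutive steps of this kind form the conjugate gradient method in the free variables. They therefore satisfy the standard orthogonality relations [10]

$$g(x^{k+1})^\top p^k=g(x^{k+1})^\top\varphi(x^k)=0. \tag{3.3}$$

**ALGORITHM 3.1** (Kučera [13]). *Choose $x^0\in\Omega$, $\Gamma>0$, and $\alpha>0$. For $k=0,1,\dots$:*

(i) *If $x^k$ is strictly proportional and $\widetilde g(x^k)\ne0$, compute the conjugate gradient step. Take its result as $x^{k+1}$ if it is feasible and has the same active set as $x^k$.*

(ii) *In all other cases, obtain $x^{k+1}$ by the fixed step (3.2).*

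For simple bounds $x_i\ge l_i$, we use the name MPRGP for the variant [7] whose proportioning step minimizes $f$ along the same direction. That variant may also accept a feasible conjugate gradient step that changes the active set, provided the recurrence is then restarted. Neither method, as defined here, includes the half-step of section 6.

Replacing $(A,b,\alpha)$ by $(\alpha A,\alpha b,1)$ changes neither the iterates nor the constants (2.2), and it multiplies $E$ by $\alpha$. **In sections 4, 6, and 7, and in all proofs, we therefore take $\alpha=1$.** The spectrum of $A$ then lies in $[\mu,L]$.

## 4. Properties of the steps

We abbreviate $g=g(x)$, $\widetilde g=\widetilde g(x)$, $\mathcal S=\mathcal S(x)$, and $\mathcal C=\mathcal C(x)$. The first lemma is standard; compare [13, Lemma 4.1].

**LEMMA 4.1.** *For $x,y\in\Omega$ and $\mathcal J\subseteq\mathcal M$,*

$$(g-\widetilde g)_{\mathcal J}^\top(x-y)\le\pi_{\mathcal J}(x)-\|\widetilde g_{\mathcal J}\|^2, \tag{4.1}$$

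$$\|\widetilde g_{\mathcal J}\|^2\le\pi_{\mathcal J}(x)\le\|g_{\mathcal J}\|^2. \tag{4.2}$$

*Proof.* Adding the variational inequalities of the projections onto $\Omega_i$, $i\in\mathcal J$, gives $(g-\widetilde g)_{\mathcal J}^\top(y-x+\widetilde g)\ge0$. This is (4.1). The choice $y=x$ gives the first inequality in (4.2). The Cauchy–Schwarz inequality then yields $\|\widetilde g_{\mathcal J}\|\le\|g_{\mathcal J}\|$ and the second one. ∎

In particular, $\pi_{\mathcal J}(x)$ is a nonnegative additive function of $\mathcal J$. The definition of $\mathcal S$ gives

$$\pi_{\mathcal C}(x)\le\widehat\Gamma^2\pi_{\mathcal S}(x),\qquad\pi_{\mathcal S}(x)\ge\omega\pi(x). \tag{4.3}$$

The next lemma is a form of the proximal Polyak–Łojasiewicz inequality [11].

**LEMMA 4.2.** *Let $z\in\Omega$, $h\in\mathbb R^n$, and $\epsilon\ge0$ satisfy $(g(z)-h)^\top(z-x^*)\le\epsilon$. Then*

$$E(z)\le h^\top A^{-1}h+2\epsilon\le\mu^{-1}\big(\|h\|^2+\epsilon\big). \tag{4.4}$$

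*In particular,*

$$\mu E(x)\le\pi(x)\qquad\forall x\in\Omega. \tag{4.5}$$

*Proof.* With $y=z-x^*$,

$$E(z)=2g(z)^\top y-y^\top Ay\le2h^\top y-y^\top Ay+2\epsilon\le h^\top A^{-1}h+2\epsilon.$$

The second inequality in (4.4) follows from $A\succeq\mu I$ and $2\mu\le1$. For (4.5), take $h=\widetilde g$ and $\epsilon=\pi(x)-\|\widetilde g\|^2$, which Lemma 4.1 permits. ∎

We now isolate what the different steps have in common. A step from $x\in\Omega$ to $x^+=x-v\in\Omega$ is *regular* if $v=v_{\mathcal S}$ and there is a vector $d=d_{\mathcal S}$ such that, with

$$w=d-(Av)_{\mathcal S},\qquad\sigma=(g-d)^\top v,$$

the following conditions hold:

- (R1) $(g-d)_{\mathcal S}^\top(y-x^+)\ge0$ for all $y\in\Omega$;
- (R2) $\pi_{\mathcal S}(x)\le\|d\|^2+\sigma$;
- (R3) $(v-d)^\top w=0$.

**LEMMA 4.3.** *The fixed step from any point of $\Omega$ is regular. So are all steps of Algorithm 3.1 and of MPRGP.*

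*Proof.* For a fixed step take $d=v=\widetilde g_{\mathcal S}$. Then (R1) is (4.1), (R2) holds with equality, and (R3) is trivial.

For a conjugate gradient step take $d=\varphi(x)$. Then $(g-d)_{\mathcal S}=0$, which gives (R1) and $\sigma=0$. Condition (R2) follows from (4.2). Since $w=g_{\mathcal S}(x^+)$, condition (R3) follows from (3.3).

For a proportioning step of MPRGP take $d=\widetilde g_{\mathcal S}$, so that $d_i=\min\{g_i,0\}$ for $i\in\mathcal S$. Here $v=(\|d\|^2/d^\top Ad)\,d$. Thus $d^\top w=v^\top w=0$, which gives (R3). For $i\in\mathcal S$, the number $g_i-d_i$ is nonnegative, and it can be positive only if $v_i=0$ and $x_i^+=l_i$. This proves (R1) and $\sigma=0$. Finally, $\pi_{\mathcal S}(x)=\|d\|^2$. ∎

**LEMMA 4.4.** *A regular step satisfies $\sigma\ge0$ and*

$$\pi_{\mathcal S}(x^+)\le\|w\|^2, \tag{4.6}$$

$$E(x)-E(x^+)=v^\top(d+w)+2\sigma\ge2\|d\|^2-d^\top Ad+2\sigma. \tag{4.7}$$

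*Proof.* Taking $y=x$ in (R1) gives $\sigma\ge0$. Next take $y=x^+-\widetilde g(x^+)$, and note that $(g-d)_{\mathcal S}=g_{\mathcal S}(x^+)-w$. Together with (4.2), this gives

$$\pi_{\mathcal S}(x^+)\le w^\top\widetilde g_{\mathcal S}(x^+)\le\|w\|\,\pi_{\mathcal S}(x^+)^{1/2},$$

and (4.6) follows.

The equality in (4.7) follows from $E(x)-E(x^+)=2g^\top v-v^\top Av$, because $g^\top v=v^\top d+\sigma$ and $v^\top Av=v^\top(d-w)$. For the inequality, use (R3) in the identity

$$(2v^\top d-v^\top Av)-(2\|d\|^2-d^\top Ad)=2(v-d)^\top w+\|v-d\|_A^2.\qquad∎$$

**LEMMA 4.5.** *Let $\theta\in(0,1]$, $\gamma=(1-\theta)/\rho$, $K_1=\gamma+\theta$, and $K_2=\gamma+\theta^2$. If $L\le K_1/K_2$, then every regular step satisfies $Q_\theta\le0$, where*

$$Q_\theta=\|(1-\theta)d+\theta w\|^2+\rho\theta\|d\|^2+\gamma\|w\|^2+\mu\theta\,v^\top\big((2-\theta)d+\theta w\big)-v^\top(d+w).$$

*Proof.* We claim that

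$$Q_\theta=(d-w-\mu v)^\top\big(K_2(d-w)-K_1v\big)-\mu K_1\|v-d\|^2-2K_1(v-d)^\top w. \tag{4.8}$$

Indeed, since $(1-\mu)\gamma=1-\theta$, both sides have the following coefficients.

| $\Vert v\Vert^2$ | $\Vert d\Vert^2$ | $\Vert w\Vert^2$ | $v^\top d$ | $v^\top w$ | $d^\top w$ |
|---|---|---|---|---|---|
| $0$ | $1-\theta+\theta^2-\mu\theta$ | $K_2$ | $\mu\theta(2-\theta)-1$ | $\mu\theta^2-1$ | $2\theta(1-\theta)$ |

Let $B$ be the principal submatrix of $A$ on the segments in $\mathcal S$. On these segments $d-w=Bv$, so the first term in (4.8) is $v^\top(B-\mu I)(K_2B-K_1I)v$. It is nonpositive because the spectrum of $B$ lies in $[\mu,K_1/K_2]$. The second term is nonpositive, and the third vanishes by (R3). ∎

The last lemma links a step to its successor.

**LEMMA 4.6.** *For a regular step, put $\mathcal S^+=\mathcal S(x^+)$. Then*

$$\pi_{\mathcal S}(x^+)+\pi_{\mathcal S^+}(x^+)\ge2\omega\,\pi(x^+). \tag{4.9}$$

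*Proof.* The indices in $\mathcal C$ are either all free or all active at $x$, and their segments do not move. Hence $\mathcal C$ is contained in $\mathcal F(x^+)$ or in $\mathcal A(x^+)$. In other words, it is contained in $\mathcal S^+$ or in the complement of $\mathcal S^+$.

In the first case $\mathcal S\cup\mathcal S^+=\mathcal M$. The left side of (4.9) is then at least $\pi(x^+)$, and $2\omega\le1$. In the second case $\mathcal S^+\subseteq\mathcal S$. The left side is then at least $2\pi_{\mathcal S^+}(x^+)$, and we apply (4.3) at $x^+$. ∎

## 5. Rate of convergence

In this section $\{x^k\}$ is generated from any $x^0\in\Omega$ by Algorithm 3.1 or, for simple bounds, by MPRGP. Recall that $\mu=\min\{\alpha\lambda_1,1/2\}$.

**THEOREM 5.1.** *Let $\Gamma>0$ and $0<\alpha\le\|A\|^{-1}$. Then, for $k\ge1$,*

$$f(x^k)-f(x^*)\le\Big(1-\frac{\mu}{1+\widehat\Gamma^2}\Big)\Big(1-\frac{2\mu}{1+\widehat\Gamma^2}\Big)^{k-1}\big(f(x^0)-f(x^*)\big). \tag{5.1}$$

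*The error $\|x^k-x^*\|_A^2$ is at most twice the right side.*

*Proof.* Put $\eta=1-2\omega\mu$ and

$$V(x)=E(x)-\pi_{\mathcal S(x)}(x).$$

Consider a regular step. Since $L\le1$, Lemma 4.5 applies with $\theta=1$ and gives

$$v^\top(d+w)\ge\|d\|^2+\rho^{-1}\|w\|^2.$$

Substituting this into (4.7) and using (R2), (4.6), and $\sigma\ge0$, we obtain

$$V(x)\ge E(x^+)+\rho^{-1}\pi_{\mathcal S}(x^+). \tag{5.2}$$

Now use $\eta\ge\rho$, then (4.5), and then (4.9):

$$\begin{aligned}\eta V(x)&\ge E(x^+)-2\omega\mu E(x^+)+\pi_{\mathcal S}(x^+)\\&\ge E(x^+)-2\omega\pi(x^+)+\pi_{\mathcal S}(x^+)\\&\ge E(x^+)-\pi_{\mathcal S^+}(x^+)=V(x^+).\end{aligned}$$

By Lemma 4.3 and (5.2), it follows that $E(x^k)\le V(x^{k-1})\le\eta^{k-1}V(x^0)$. Moreover, (4.3) and (4.5) give $V(x^0)\le(1-\omega\mu)E(x^0)$. This proves (5.1). The last assertion follows from (2.1). ∎

In this range $\mu\ge\alpha\lambda_1/2$. Hence (5.1) is never weaker than the bound obtained by iterating (1.2), and it is strictly stronger for $k\ge2$.

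For $\Gamma=1$, the factor $1-\mu$ persists for longer steps. To show this, we apply Lemma 4.2 at the midpoint of a step.

**THEOREM 5.2.** *Let $\Gamma=1$ and $0<\alpha\le4/(3\|A\|+\lambda_1)$. Then, for $k\ge1$,*

$$f(x^k)-f(x^*)\le(1-\mu)^{k-2}\big(f(x^0)-f(x^*)\big). \tag{5.3}$$

*The error $\|x^k-x^*\|_A^2$ is at most twice the right side. If $\kappa\ge7/3$, the largest admissible $\alpha$ gives $1-\mu=1-4/(3\kappa+1)$.*

*Proof.* For $\theta=1/2$ we have

$$L\le\frac{4-\mu}3\le\frac{4-2\mu}{3-\mu}=\frac{K_1}{K_2}.$$

By Lemma 4.5, every regular step therefore satisfies

$$Q_{1/2}=\tfrac14\|d+w\|^2+\tfrac\rho2\|d\|^2+\tfrac1{2\rho}\|w\|^2+\tfrac\mu4v^\top(3d+w)-v^\top(d+w)\le0. \tag{5.4}$$

Put

$$z=x-\tfrac12v,\qquad e=\widetilde g_{\mathcal C}(x),\qquad e^+=\widetilde g_{\mathcal C}(x^+),\qquad h=\tfrac12(d+w+e+e^+).$$

Note that $g(z)=\frac12(g+g(x^+))$. On $\mathcal S$ the vector $g(z)-h$ equals $g-d$. Since $z=x^++v/2$, condition (R1) gives

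$$(g(z)-h)_{\mathcal S}^\top(z-x^*)\le\sigma/2.$$

On $\mathcal C$ the points $x$, $z$, and $x^+$ coincide. Averaging (4.1) at $x$ and at $x^+$ gives

$$(g(z)-h)_{\mathcal C}^\top(z-x^*)\le\tfrac12\big(\pi_{\mathcal C}(x)-\|e\|^2+\pi_{\mathcal C}(x^+)-\|e^+\|^2\big).$$

Both right sides are nonnegative. Lemma 4.2 and the inequality $\|e+e^+\|^2\le2\|e\|^2+2\|e^+\|^2$ now yield

$$\mu E(z)\le\tfrac14\|d+w\|^2+\tfrac12\big(\sigma+\pi_{\mathcal C}(x)+\pi_{\mathcal C}(x^+)\big). \tag{5.5}$$

We also have

$$E(x)-E(z)=g^\top v-\tfrac14v^\top Av=\tfrac14v^\top(3d+w)+\sigma. \tag{5.6}$$

Define

$$W(x)=E(x)-\tfrac12\pi_{\mathcal S(x)}(x)+\tfrac1{2\rho}\pi_{\mathcal C(x)}(x).$$

Since $2\omega=1$, Lemma 4.6 says that $\pi_{\mathcal S^+}(x^+)\ge\pi_{\mathcal C}(x^+)$. Equivalently, $\pi_{\mathcal C(x^+)}(x^+)\le\pi_{\mathcal S}(x^+)$. Hence

$$\begin{aligned}W(x^+)-\rho W(x)\le{}&E(x^+)-E(x)+\mu E(x)+\tfrac\rho2\pi_{\mathcal S}(x)+\tfrac1{2\rho}\pi_{\mathcal S}(x^+)\\&-\tfrac12\pi_{\mathcal C}(x)-\tfrac12\pi_{\mathcal C}(x^+).\end{aligned}$$

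Insert the equality in (4.7), bound $\mu E(x)$ by (5.5) and (5.6), and use (R2) and (4.6). The terms with $\pi_{\mathcal C}$ cancel, and (5.4) gives

$$W(x^+)-\rho W(x)\le Q_{1/2}-(1-\mu/2)\sigma\le0.$$

It remains to compare $W$ with $E$. Since $L\le4/3$, (4.7) and (R2) give $E(x)-E(x^+)\ge\frac23\pi_{\mathcal S}(x)$. Thus $E(x^+)\le W(x)$ and $\pi_{\mathcal S}(x)\le\frac32E(x)$. As $\pi_{\mathcal C}(x)\le\pi_{\mathcal S}(x)$, we also get

$$W(x)\le E(x)+\frac\mu{2\rho}\pi_{\mathcal S}(x)\le\rho^{-1}E(x).$$

Therefore $E(x^k)\le W(x^{k-1})\le\rho^{k-1}W(x^0)\le\rho^{k-2}E(x^0)$. The remaining assertions follow from (2.1) and (2.2). ∎

We finally give the sharp form of the one-step inequality (1.2).

**THEOREM 5.3.** *Let $\Gamma>0$ and $0<\alpha<2\|A\|^{-1}$. Let $q$ be the larger root of*

$$(q-1+\mu)(q+1-L)=\widehat\Gamma^2(1-q^2),\qquad L=\alpha\|A\|. \tag{5.7}$$

*Then $0<q<1$, and for every $k\ge0$,*

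$$f(x^{k+1})-f(x^*)\le q^2\big(f(x^k)-f(x^*)\big). \tag{5.8}$$

*Proof.* The left side of (5.7) minus the right side is a convex quadratic in $q$. It is negative at $\max\{1-\mu,L-1\}$ and positive at 1, so $q$ lies strictly between these numbers. Put $u=(1-q)/\mu$ and $t=(1+q)/L$. Then

$$0<u<1<t,\qquad(1-u)(t-1)=\widehat\Gamma^2ut. \tag{5.9}$$

Consider a regular step, and put $e=\widetilde g_{\mathcal C}$ and $\tau=\pi_{\mathcal C}(x)-\|e\|^2\ge0$. We absorb the effect of the constraints into two additional coordinates:

$$\widehat A=\operatorname{diag}(A,\mu,\mu),\qquad\widehat d=(d,\sqrt\sigma,0),\qquad\widehat e=(e,0,\sqrt\tau),\qquad\widehat h=\widehat d+\widehat e.$$

Then $\widehat d^\top\widehat e=0$, and $\|\widehat e\|\le\widehat\Gamma\|\widehat d\|$ by (4.3) and (R2). By (R1) and (4.1), Lemma 4.2 applies with $z=x$, $h=d+e$, and $\epsilon=\sigma+\tau$. Since $2\le\mu^{-1}$, it gives

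$$E(x)\le\|\widehat h\|_{\widehat A^{-1}}^2. \tag{5.10}$$

By (4.7),

$$E(x)-E(x^+)\ge2\|\widehat d\|^2-\widehat d^\top\widehat A\widehat d=\|\widehat h\|_{\widehat A^{-1}}^2-\|\widehat h-\widehat A\widehat d\|_{\widehat A^{-1}}^2. \tag{5.11}$$

Orthogonality and (5.9) imply

$$(\widehat d-u\widehat h)^\top(\widehat d-t\widehat h)=ut\big(\|\widehat e\|^2-\widehat\Gamma^2\|\widehat d\|^2\big)\le0. \tag{5.12}$$

Equivalently, $\|\widehat d-\frac{t+u}2\widehat h\|\le\frac{t-u}2\|\widehat h\|$. Hence $\widehat d-\frac{t+u}2\widehat h=cH\widehat h$, where $0\le c\le\frac{t-u}2$ and $H$ is a Householder reflection or the identity; this device is used in [12]. Thus $\widehat d=T\widehat h$ for a symmetric matrix $T$ with spectrum in $[u,t]$.

The spectrum of $\widehat A^{1/2}T\widehat A^{1/2}$ lies in $[u\mu,tL]=[1-q,1+q]$. Therefore

$$\|\widehat h-\widehat A\widehat d\|_{\widehat A^{-1}}=\big\|(I-\widehat A^{1/2}T\widehat A^{1/2})\widehat A^{-1/2}\widehat h\big\|\le q\|\widehat h\|_{\widehat A^{-1}}.$$

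With (5.10) and (5.11), this gives $E(x)-E(x^+)\ge(1-q^2)E(x)$. ∎

Equation (5.7) implies

$$1-q^2=\omega\big(\mu+L-\mu L-(L-\mu)q\big)\ge\omega\mu(2-L),$$

so (5.8) contains (1.2). For $\Gamma=1$, $\alpha=\|A\|^{-1}$, and $\kappa\ge2$ we have $\rho=1-\kappa^{-1}$ and

$$q=\tfrac14\big(\rho+\sqrt{\rho^2+8}\big),\qquad q^2=1-\tfrac23\kappa^{-1}+O(\kappa^{-2}).$$

## 6. Implementation

When a conjugate gradient step is rejected, the implementation in [13, Algorithm 6.1] first moves to the last feasible point $y=x^k-\alpha_fp^k$ on that step. It then sets $x^{k+1}=y-\widetilde g_{\mathcal F(y)}(y)$. It is stated there that (1.2) remains valid, but this can fail for circular constraints.

To see this, take $A=I$, $b=(2,2)^\top$, and $x^0=(1-\epsilon,0)^\top$, and let $\Omega$ be the unit disc. The point $y$ lies on the circle, so $\mathcal F(y)=\emptyset$ and $x^1=y$. As $\epsilon\to0$, both $x^0$ and $x^1$ tend to $(1,0)^\top\ne x^*$. Hence $E(x^1)/E(x^0)\to1$.

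A simple safeguard allows the half-step to be kept. Let $\Phi=V$ in the setting of Theorem 5.1 and $\Phi=W$ in that of Theorem 5.2. After a rejected conjugate gradient step, proceed as follows.

- If $\Phi(y)\le\Phi(x^k)$, take the fixed step (3.2) from $y$, with the set $\mathcal S(y)$ selected at $y$.
- Otherwise, take the fixed step from $x^k$.

The unknown value $f(x^*)$ cancels in this comparison. No additional product with $A$ is needed, since $g(y)=g(x^k)-\alpha_fAp^k$.

In either case a regular step is taken from a point at which neither $\Phi$ nor $f$ exceeds its value at $x^k$. The contraction of $\Phi$, the inequality $E(x^{k+1})\le\Phi(x^k)$, and (5.8) therefore remain valid. So does (5.1) or (5.3), respectively.

## 7. Worst-case examples

This section concerns Algorithm 3.1. We prescribe $0<\mu\le1/2$ and $L\ge\mu$, and construct problems whose extreme eigenvalues are $\mu$ and $L$. By scaling, this covers all $\lambda_1$, $\|A\|$, and $\alpha$ with $\alpha\lambda_1\le1/2$.

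**PROPOSITION 7.1.** *For every $\Gamma>0$ and $c\in(0,1)$, there are a problem with $n=4$ and a starting point $x^0\ne x^*$ such that*

$$E(x^k)\ge c\,(1-\mu)^kE(x^0)\qquad\forall k\ge0.$$

*Proof.* Let $\nu=\min\{L,3/4\}$, $A=\operatorname{diag}(\mu,L,\mu,\nu)$, and $b=0$. Take the half-planes

$$\Omega_1=\{(x_1,x_2):x_2\ge0\},\qquad\Omega_2=\{(x_3,x_4):x_4\ge0\}.$$

Then $x^*=0$. Start from $x^0=(1,0,1,\epsilon)^\top$ with $\epsilon>0$. We claim that only fixed steps occur and that

$$x^k=\big(\rho^i,\,0,\,\rho^j,\,\epsilon(1-\nu)^j\big)^\top\quad\text{with }i+j=k.$$

At such a point the first constraint is active, the second is free, and $\widetilde g=g$. A proportioning step increases $i$ by one, and an expansion step increases $j$ by one. A conjugate gradient trial has direction $\varphi(x^k)$ and steplength at least $1/\nu$. It gives $x_4\le0$, with strict inequality if $L>\mu$, and is rejected. The claim follows by induction.

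Hence $E(x^k)\ge\mu(\rho^{2i}+\rho^{2j})\ge2\mu\rho^k$, whereas $E(x^0)=2\mu+\nu\epsilon^2$. It suffices to take $\epsilon$ small. ∎

Thus the factor in Theorem 5.2 is exact, and no choice of $\Gamma$ gives a smaller one. The next example shows that the dependence on $\Gamma$ in Theorem 5.1 is also correct.

**PROPOSITION 7.2.** *Let $\Gamma>0$ and $\omega<\omega'<1$. There is $\mu_0>0$ such that, whenever $\mu\le\mu_0$ and $L\ge2\mu$, some problem and starting point $x^0\ne x^*$ satisfy*

$$E(x^k)\ge\tfrac13(1-\mu)^{2\omega'k}E(x^0)\qquad\forall k\ge0.$$

*Proof.* Choose integers $1\le s<N$ and $T\ge1$ with

$$\omega<\frac sN,\qquad\frac sN+\frac1{T+1}\le\omega'.$$

Then choose $\mu_0\le1/2$ with $(1-\mu_0)^{4sT}s/N>\omega$. We first prescribe which segments move, and then construct constraints that force this schedule.

*The schedule.* There are $N$ segments, and time is divided into phases $l=0,1,\dots$ of $T+1$ steps. The first $T$ steps of phase $l$ move the group $\mathcal G_l=\{l+1,\dots,l+s\}$, with indices taken modulo $N$. The last step moves all $N$ segments.

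Let $j_i(k)$ count the moves of segment $i$ in the first $k$ steps. Each segment belongs to exactly $s$ of any $N$ consecutive groups. Hence

$$|j_i(k)-j_{i'}(k)|\le sT,\qquad\frac1N\sum_{i=1}^Nj_i(k)\le\frac{ks}N+\frac k{T+1}\le\omega'k. \tag{7.1}$$

Call the members of $\mathcal G_l$ *marked* just before each of the first $T$ steps of phase $l$. No segment is marked just before the last step. The marking of a segment changes only in a step that moves it, so it is a function of $j_i(k)$.

If $\Gamma\ge1$, we require the marked segments to be free and the others active. If $\Gamma<1$, we require the opposite. Let $J_i$ be the set of counts at which segment $i$ is required to be free.

*The constraints.* For $j\ge0$, choose a nonnegative $C^2$ function $\chi_j$ supported in $(\rho^{j+1},\rho^{j-1})$ such that $\chi_j(\rho^j)>0$ and $|\chi_j|,|\chi_j'|,|\chi_j''|\le2^{-j}$. Set

$$\phi_i(y)=y^2-\sum_{j\in J_i}\chi_j(y),\qquad\Omega_i=\{(y,z)\in\mathbb R^2:\phi_i(y)-z\le0\}.$$

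The function $\phi_i$ is $C^2$, with $\phi_i''\ge0$ and $\phi_i(0)=\phi_i'(0)=0$. It is therefore convex and nonnegative. Every point $(\rho^j,\rho^{2j})$ belongs to $\Omega_i$, and it is interior exactly when $j\in J_i$.

Let $b=0$, and let $A$ be block diagonal with $N$ blocks $\operatorname{diag}(1-\rho,1-\rho^2)$. These eigenvalues lie in $[\mu,2\mu]$. Append one unconstrained variable with eigenvalue $L$ and initial value zero, which never changes. Start each of the $N$ segments at $(1,1)$. The solution is $x^*=0$.

*The iterates.* We show by induction that the algorithm follows the schedule by fixed steps, so that $\boldsymbol x_i^k=(\rho^{j_i(k)},\rho^{2j_i(k)})$.

A gradient step sends $(\rho^j,\rho^{2j})$ to the feasible point $(\rho^{j+1},\rho^{2j+2})$. Hence $\widetilde g=g$, and each move multiplies $\pi_{\{i\}}$ by a number in $[\rho^4,1]$. By (7.1),

$$\pi_{\mathcal G_l}(x^k)\ge\frac sN\rho^{4sT}\pi(x^k)>\omega\pi(x^k).$$

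Suppose the group is marked. If $\Gamma\ge1$, it is free and (3.1) holds. If $\Gamma<1$, it is active and (3.1) fails, because then $\omega=\Gamma^2/(1+\Gamma^2)$. In both cases the group is selected. Before the last step of a phase, all $N$ segments have the same status and carry all of $\pi(x^k)>0$, so they are all selected.

Every conjugate gradient trial has direction $\varphi(x^k)$, whose Rayleigh quotient is less than $1-\rho^2$. The trial makes the $z$-entries of the free segments negative and is rejected. This completes the induction.

By convexity of $j\mapsto\rho^{2j}$ and (7.1),

$$E(x^k)\ge\mu\sum_{i=1}^N\rho^{2j_i(k)}\ge N\mu\rho^{2\omega'k}.$$

Since $E(x^0)\le3N\mu$, the proof is complete. ∎

Given $c>2$, choose $\omega'$ with $2\omega'<c\omega$. For small $\mu$ we have $(1-\mu)^{2\omega'}>1-c\omega\mu$. Thus $1-c\alpha\lambda_1/(1+\widehat\Gamma^2)$ is not a valid R-linear factor for any $\Gamma$, even with $\alpha=\|A\|^{-1}$.

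**PROPOSITION 7.3.** *Let $\Gamma>0$ and $L<2$. The supremum of $E(x^1)/E(x^0)$ is the number $q^2$ of Theorem 5.3. It is approached by problems with simple bounds and $n\le3$.*

*Proof.* For $G>0$, define $q_G$, $u$, and $t$ as in the proof of Theorem 5.3, with $G$ in place of $\widehat\Gamma$. In $\mathbb R^2$ put

$$D=\operatorname{diag}(\mu,L),\qquad h=\big(\sqrt{t(t-1)},\sqrt{u(1-u)}\big)^\top,\qquad d=(uh_1,th_2)^\top,\qquad e=h-d.$$

Then $d^\top e=0$ and $(d-uh)^\top(d-th)=0$. The identity in (5.12) shows that $\|e\|=G\|d\|$. Moreover,

$$h-Dd=q_G(h_1,-h_2)^\top,\qquad d^\top D^{-1}h>0,\qquad e^\top D^{-1}h=(1-u)(t-1)\Big(\frac t\mu-\frac uL\Big)>0. \tag{7.2}$$

Let $f$ have Hessian $D$ and gradient $h$ at $x^0=0$. Use coordinates $x_1,x_2$ along the orthonormal vectors $-d/\|d\|$ and $-e/\|e\|$. In these coordinates $g(x^0)=(-\|d\|,-\|e\|)^\top$. By (7.2), the unconstrained minimizer has positive coordinates, and the step from $0$ to $-d$ multiplies the unconstrained error in $f$ by exactly $q_G^2$.

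If $\Gamma<1$, take $G<\Gamma^{-1}$ and impose $x_1\ge0$ and $x_2\ge-1$. Then $\pi_{\mathcal A}=\|d\|^2>\Gamma^2\|e\|^2=\Gamma^2\pi_{\mathcal F}$ at $x^0$. The first step is the proportioning step to $-d$. Now let $G\uparrow\widehat\Gamma$.

If $\Gamma\ge1$, take $G=\Gamma$ and impose $x_1\ge-1$ and $x_2\ge0$. For $0<\epsilon<1/2$, add a variable $x_3\ge-\epsilon^2$ with initial value zero, and add $\frac\mu2x_3^2+\epsilon x_3$ to $f$. Then (3.1) holds at $x^0$. The conjugate gradient steplength is at least $1/L>\epsilon$, so the trial violates the bound on $x_3$. The expansion step moves the first two variables to $-d$. The third variable contributes at most $2\epsilon^3$ to $E(x^0)$ and nothing to $E(x^1)$. Now let $\epsilon\to0$. ∎

The range of steplengths in Theorem 5.3 cannot be enlarged. For $L\ge2$, take $A=\operatorname{diag}(L,\mu)$, $b=0$, the single half-plane $\{x\in\mathbb R^2:x_2\ge0\}$, and $x^0=(1,0)^\top$. Every step is a proportioning step, and $x^k=((1-L)^k,0)^\top$ does not converge.

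## 8. Comments and conclusions

For $\Gamma=1$ and $\kappa\ge7/3$, the results for Algorithm 3.1 compare as follows.

| Estimate | Steplength | Factor | Exact |
|---|---|---|---|
| One step, [13] | $\Vert A\Vert^{-1}$ | $1-\frac1{4\kappa}$ | no |
| One step, Theorem 5.3 | $\Vert A\Vert^{-1}$ | $q^2=1-\frac2{3\kappa}+O(\kappa^{-2})$ | yes |
| R-linear, Theorem 5.1 | $\Vert A\Vert^{-1}$ | $1-\frac1\kappa$ | yes |
| R-linear, Theorem 5.2 | $4/(3\Vert A\Vert+\lambda_1)$ | $1-\frac4{3\kappa+1}$ | yes |

For large $\kappa$, the last two lines divide the guaranteed number of iterations by about $4$ and $16/3$. The exact factor $1-\alpha\lambda_1$ is the square root of the factor of gradient projection [16]. In the worst case, two steps of Algorithm 3.1 thus achieve as much as one full projection step.

The gain is a constant multiple of the exponent, and section 7 shows that this algorithm admits no gain in the order of $\kappa$. For $\kappa\ge4$, no choice of $\alpha$ and $\Gamma$ gives a worst-case R-linear factor below $1-2/\kappa$. In particular, the conjugate gradient steps do not give it the $\sqrt\kappa$ dependence of momentum methods.

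Two questions remain open here. We have not determined the exact R-linear factor for $4/(3\|A\|+\lambda_1)<\alpha<2\|A\|^{-1}$. Also, Propositions 7.1 and 7.2 use two-dimensional constraints and degenerate solutions, so the R-linear factor may be smaller for simple bounds or under strict complementarity.
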